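# How Far Diminishing Noise Can Go: Accuracy Limits of Private Compressed Optimization under the PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

It was recently claimed that error feedback with diminishing noise converges linearly to an exact minimizer of a smooth PL objective on a fixed differential privacy (DP) budget. We show that no protocol can do this, and we determine what is attainable. With $n$ clients holding $m$ records each, and under mild conditions on the parameters, accuracy $\tau$ is reachable exactly when, up to absolute constants,

$$\frac{nm^2\varepsilon^2}{d\log(1/\delta)}\gtrsim\kappa^2\log\frac{\Delta}{\tau}+\frac{G^2}{\mu\tau}.$$

Here $\kappa=L/\mu$, $\Delta$ is the initial gap, and $G$ bounds the per-record gradients at minimizers. The bound is attained at a linear rate with any contractive compressor. For interpolating losses ($G=0$) with Lipschitz Hessians, a second method replaces $\log(\Delta/\tau)$ by $\log\log(\Delta/\tau)$. Its error floor is doubly exponentially small, which no method satisfying concentrated DP can achieve.

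## 1 Introduction

In federated learning, a server trains a model on data that stay with the clients. We study the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\qquad f_i(x)=\frac1m\sum_{j=1}^m\ell(x;z_{ij}),$$

where $z_{ij}$ is record $j$ of client $i$. Bandwidth is limited, so messages are compressed. The server is not trusted, so the messages themselves must be **private**.

Noise of constant variance leaves an error floor. The paper *Diminishing Noise Maintains Differential Privacy and Enhances Convergence*, cited below as [DN], proposes to shrink the noise together with the messages. Its Theorem 1 asserts that the error then tends to zero linearly while $(\varepsilon,\delta)$ stays fixed.

That statement is false, but it raises a precise question: how much accuracy can a fixed privacy budget buy? The answer depends on the order of smoothness of the losses.

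## 2 Related Work and Contribution

**Differential Privacy**

Private PL optimization goes back to Wang et al. (2017). For an untrusted server, Lowy et al. (2023) obtain error $\widetilde O(\kappa G_{\max}^2d\log(1/\delta)/(\mu nm^2\varepsilon^2))$, where $G_{\max}$ is a uniform Lipschitz constant. The centralized bound of Menart et al. (2024) has the same factor $\kappa$.

The closest work on interpolation is Asi et al. (2022). For convex population risk with quadratic growth and a trusted curator, they shrink the Lipschitz constant in stages. The privacy term of their sample size is $\widetilde O(\sqrt{d\log(1/\delta)}\log(1/\tau)/\varepsilon)$, and their logarithmic lower bound is for pure DP. Ding et al. (2022) rule out exact convergence under pure DP for whole local objectives.

Kaplan et al. (2024) privately compute exact linear spans, discarding few points. The approximate methods of Singhal & Steinke (2021) and Tsfadia (2024) assume a spectral gap. Private Newton methods (Avella-Medina et al., 2021; Ganesh et al., 2023) have errors that are polynomial in the inverse sample size.

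**Compression**

`EF21` (Richtárik et al., 2021) converges under PL in $O((\kappa/\alpha)\log(1/\tau))$ rounds with an $\alpha$-contractive compressor. Khirirat et al. (2023) and Islamov et al. (2025) give private variants based on clipping. Xie et al. (2023) combine compression with decaying noise and reach a neighborhood of the optimum.

**Our Contribution**

1. **An optimal replacement for Theorem 1 of [DN].** Theorem 1 is private on all datasets and keeps the `EF21` rate up to a factor $\log(2+n/\kappa)$. Once its exponential term is negligible, it removes $\kappa$ from the bound of Lowy et al. and replaces $G_{\max}$ by $G$. Under interpolation, $m$ grows as $\sqrt{\log(1/\tau)}$.
2. **A matching lower bound.** Theorem 2 covers all interactive $(\varepsilon,\delta)$-DP protocols. It disproves the claim of [DN] even when every record is minimized at the same point.
3. **A doubly exponential floor.** With Lipschitz Hessians, Theorem 3 needs only $m=\widetilde O(\sqrt{\log\log(1/\tau)})$. It rests on a private approximate span that needs no spectral gap.

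Several ingredients are borrowed. Theorem 1 combines private gradient differences (Arora et al., 2023; Murata & Suzuki, 2023), normalized steps with a stopping test (Menart et al., 2024), shrinking stages (Asi et al., 2022) and repeated compression (Huang et al., 2022).

Theorem 2 combines fingerprinting (Tardos, 2008; Bun et al., 2014) and record replication (Steinke & Ullman, 2016) with the cut-and-paste argument of Bar-Yossef et al. (2004). McGregor et al. (2010) linked two-party privacy to information complexity.

Theorem 3 uses a regularized scatter estimator of Kent & Tyler (1991) type. Its interleaved family of estimates is in the spirit of Brown et al. (2023) and Kaplan et al. (2024).

## 3 Preliminaries and Definitions

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{clip}_R$ for projection onto the ball of radius $R$. The set of minimizers $X_*$ is nonempty, and $f_*=\min f$. Throughout, $\varepsilon\le1$, $\delta\le1/2$ and $\Lambda=\log(1/\delta)$. The letters $c,C$ denote positive absolute constants.

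**Definition 1** (Smoothness). *Each $\ell(\cdot;z_{ij})$ has an $L$-Lipschitz gradient.*

This is the record-level form of the client-level assumption in [DN].

**Definition 2** (PL condition). *For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f_*)$.*

Only the global objective must be PL. We set $\kappa=L/\mu\ge1$. By Karimi et al. (2016), Definitions 1 and 2 imply

$$f(x)-f_*\ge\tfrac\mu2\,\mathrm{dist}(x,X_*)^2,\qquad\|\nabla f(x)\|\ge\mu\,\mathrm{dist}(x,X_*).\tag{1}$$

**Definition 3** (Admissible dataset). *A dataset is admissible if Definitions 1 and 2 hold, $f(x^0)-f_*\le\Delta$, and $\|\nabla\ell(y;z_{ij})\|\le G$ for all $y\in X_*$ and all $i,j$.*

The constants $L,\mu,\Delta,G$ are public. We put $r_k=2^{-k}\sqrt{2\Delta/\mu}$.

**Definition 4** (Private protocol). *A protocol exchanges finitely many messages of arbitrary length. A client's message depends on the earlier messages, its own records and its own independent coins. The transcript $\Pi$ consists of all messages and the server's coins, and it determines the output. Let $P_{\mathcal D}$ be its law on dataset $\mathcal D$. The protocol is $(\varepsilon,\delta)$-DP if*

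$$P_{\mathcal D}(E)\le e^\varepsilon P_{\mathcal D'}(E)+\delta$$

*for all events $E$ and all $\mathcal D,\mathcal D'$ differing in one record. It is $\rho$-zCDP if, for all such pairs, the Rényi divergence of every order $a>1$ is at most $a\rho$.*

**Lemma 1** (Bun & Steinke, 2016). *Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\Lambda},\delta)$-DP, and it is $u^2\rho$-zCDP for changes of $u$ records.*

**Lemma 2** (Dwork & Roth, 2014).

- *An $(\varepsilon,\delta)$-DP mechanism is $(u\varepsilon,ue^{u\varepsilon}\delta)$-DP for changes of $u$ records.*
- *Adding Laplace noise of scale $s/\varepsilon$ to a query of $\ell_1$-sensitivity $s$ is $\varepsilon$-DP. So is sampling with weights $e^{\varepsilon q/2}$ for a score $q$ of sensitivity one.*
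- *For any $\delta'>0$, an adaptive composition of $S$ mechanisms, each $(\varepsilon,\delta)$-DP, is $\big(\varepsilon\sqrt{2S\log(1/\delta')}+S\varepsilon(e^\varepsilon-1),\,S\delta+\delta'\big)$-DP.*

**Definition 5** (Biased compressor). *The map $\mathcal C$ satisfies $\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x\in\mathbb R^d$, where $\alpha\in(0,1]$.*

In one *round*, each client sends at most one compressed vector.

## 4 Main Part

### 4.1 Noise before Compression

In Algorithm 1 of [DN], the server's estimate differs from the average client state by the sum of all past noise. Lemma 10 of [DN] treats this difference as the current noise alone. Early noise therefore never disappears.

Our method recomputes a private gradient estimate $v_i$ at every stage. The `EF21` state $g_i$ tracks $v_i$, which removes the old noise. Set

$$J=\lceil12\kappa\rceil,\qquad\bar d=\Big(\sqrt d+\sqrt{2\log(2nJK/p)}\Big)^2.$$

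---

**Algorithm 1** `Staged-DP-EF21`

Start from $x=x^0$ and $g_i=0$. In stage $k=0,\dots,K-1$, set $r=r_k$, $h=r/(4\kappa)$ and $\sigma=\frac{\mu r}{24}\sqrt{n/\bar d}$. For $s=0,\dots,J-1$:

1. The server sends $x$. Let $x^-$ be the previously sent point.
2. If $s=0$, client $i$ sets
$$v_i=\tfrac1m\textstyle\sum_j\mathrm{clip}_{G+Lr}\big(\nabla\ell(x;z_{ij})\big)+\mathcal N(0,\sigma^2I).$$
Otherwise it adds to $v_i$ the vector
$$\tfrac1m\textstyle\sum_j\mathrm{clip}_{Lh}\big(\nabla\ell(x;z_{ij})-\nabla\ell(x^-;z_{ij})\big)+\mathcal N(0,\sigma^2I/J).$$
3. While $\|v_i-g_i\|>\mu r/16$, client $i$ sends $\mathcal C(v_i-g_i)$, and both sides add it to $g_i$.
4. Let $g=\frac1n\sum_ig_i$. If $\|g\|\le3\mu r/8$, the stage ends. Otherwise $x\leftarrow x-hg/\|g\|$.

---

**Theorem 1.** *Let $\tau\le\Delta/4$, $K=\lceil\log_4(\Delta/\tau)\rceil$ and $p\in(0,1)$. Algorithm 1 is $(\varepsilon,\delta)$-DP if*

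$$\frac{nm^2\varepsilon^2}{\bar d\,\Lambda}\ge C\Big(\kappa^2\log\frac\Delta\tau+\frac{G^2}{\mu\tau}\Big).\tag{2}$$

*On an admissible dataset, with probability at least $1-p$, the following holds for all $k\le K$. After $k$ stages $f(x)-f_*\le4^{-k}\Delta$, and the number of rounds used is*

$$O\Big(\frac{k\kappa}\alpha\log\Big(2+\frac n\kappa\Big)+\frac1\alpha\log\Big(2+\frac G{\mu r_0}\Big)\Big).$$

Privacy holds for all datasets, even if the server deviates from the protocol.

### 4.2 Limits of Diminishing Noise

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $\kappa\ge2401$, $m\ge\kappa\Lambda/\varepsilon$, $\delta\le c/(nm)^2$ and $\tau\le c\Delta$. Suppose an $(\varepsilon,\delta)$-DP protocol reaches accuracy $\tau$ with probability at least $1-p$ on every admissible dataset.*

*(a) If $p\le1/4$, then*

$$nm^2\varepsilon^2\ge c\,d\Lambda\,\kappa^2\log(\Delta/\tau).$$

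*This holds already for $G=0$, and even if privacy is required only between admissible datasets.*

*(b) If $p\le10^{-6}$ and $d\ge C\Lambda$, then also*

$$nm^2\varepsilon^2\ge c\,d\Lambda\,G^2/(\mu\tau).$$

Theorem 1 of [DN] would reach every $\tau>0$ with $n,m,\varepsilon,\delta$ fixed, so part (a) disproves it.

The obstruction in (a) comes from distributing the data. Adjacent datasets in our hard family have the same unique minimizer, so a trusted curator could publish it exactly. Each digit of that minimizer is known unanimously by one half of the clients, and by an unknown fraction of the records in the other half. Learning the digit necessarily reveals something about that fraction.

**Corollary 1.** *Assume the conditions of Theorem 2 on $n,\kappa,m,\delta$, and let $d\ge C\Lambda$. Put $N=nm^2\varepsilon^2/(\kappa^2d\Lambda)$. The best accuracy $\tau_*$ attainable with failure probability $10^{-6}$ satisfies*

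$$c\min\Big\{\Delta,\ \Delta e^{-CN}+\frac{G^2}{\mu\kappa^2N}\Big\}\le\tau_*\le C\min\Big\{\Delta,\ \Delta e^{-cN}+\frac{G^2}{\mu\kappa^2N}\Big\}.$$

The lower bound restates Theorem 2. For the upper bound, either output $x^0$ or run Algorithm 1 with $K=O(N)$. In the second case $\log(nJK)=O(\Lambda)$, so $\bar d=O(d)$.

### 4.3 Noise below the Signal

Algorithm 1 pays the same amount of privacy for each halving of the error. When $G=0$ and the Hessians are Lipschitz, much less is needed.

At distance $r$ from $X_*$, every record gives linear equations that a nearest minimizer satisfies up to $O(r^2)$. The average of these equations is sensitive to a single record. Their approximate *span* can be made far less sensitive, and the span is all the server needs.

Let $D=d+1$. The subroutine `Span` takes matrices $A_1,\dots,A_m\in\mathbb R^{d\times D}$ of norm at most one, and parameters $\zeta,\varepsilon_0,\delta_0\in(0,1)$. Define

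$$w=\Big\lceil\frac2{\varepsilon_0}\log\frac{D+1}{\delta_0}\Big\rceil,\quad\bar k=4w(D+1)+1,\quad\theta_k=\zeta^{2+(\bar k-k)/w},\quad\lambda=\zeta^{4D+8}.$$

With $Q_j=A_j^\top A_j$ and $1\le k\le\bar k$, let $\Sigma_k$ be the least positive definite fixed point of

$$\Phi_k(\Sigma)=\frac1k\Big(\lambda I+\sum_j\frac{Q_j}{1+\mathrm{tr}(\Sigma^{-1}Q_j)}\Big).$$

Let $P_k$ project onto the eigenvectors of $\Sigma_k$ with eigenvalue above $\theta_k$, and let $\nu_k$ be its rank. Give each of the $D+1$ candidates $k=1+2w,1+6w,\dots,\bar k-2w$ the score

$$q(k)=\max\{a\in\{0,\dots,2w\}:\nu_{k-a}=\nu_{k+a}\}.$$

`Span` samples $k$ with weight $e^{\varepsilon_0q(k)/2}$. It returns $P_k$ plus independent Laplace noise of scale $2\zeta D^2/\varepsilon_0$ in each entry.

Let $H$ be a public Lipschitz constant of the Hessians, enlarged if necessary so that $H\ge L/r_0$. Set

$$S=1+\lceil(4D+9)\log\log(\Delta/\tau)\rceil,\qquad\varepsilon_0=\frac{\varepsilon}{16\sqrt{S\log(4/\delta)}},\qquad\delta_0=\frac\delta{4S},$$

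$$E=1+\frac{2D^3}{\varepsilon_0}\log\frac{2nSD^2}p,\qquad B=4\kappa(4+3E).$$

---

**Algorithm 2** `DP-Span-Newton`

Let $K_0$ be the least integer with $r_{K_0}\le LB^{-4D-8}/(H\sqrt m)$. Run $K_0$ stages of Algorithm 1 with failure probability $p/2$, and set $r=r_{K_0}$. While $Lr^2/2>\tau$:

1. Set $\zeta=(\sqrt m\,Hr/L)^{1/(2D+4)}$.
2. Client $i$ forms $A_{ij}=\frac1{2L}\big[\nabla^2\ell(x;z_{ij}),\ \nabla\ell(x;z_{ij})/r\big]$, replaces any matrix of norm above one by zero, and runs `Span`.
3. It splits the result into at most $d+3$ vectors in $\mathbb R^d$. Each is sent by the compression loop of Algorithm 1, started from zero, to tolerance $\zeta/(d+3)$. Call the server's copy $\widetilde P_i$.
4. The server minimizes $\max_i\|\widetilde P_i(u,1)\|$ over $\|u\|\le1$. It sets $x\leftarrow x+ru$ and then $r\leftarrow\sqrt\zeta\,r$.

---

**Theorem 3.** *Let $G=0$, $\tau\le\Delta/16$ and $\mathcal L=\log(2nm/(\delta p))$. Suppose*

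$$m\ge\frac{C\kappa\mathcal L^{3/2}}\varepsilon\left(d^{5/2}\sqrt{\log\log\frac\Delta\tau}+\sqrt{\frac dn\log\Big(2+\frac{Hr_0}L\Big)}\right).\tag{3}$$

*Then Algorithm 2 is $(\varepsilon,\delta)$-DP on all datasets. On an admissible dataset whose losses have $H$-Lipschitz Hessians, it reaches accuracy $\tau$ with probability at least $1-p$. On the same event it uses $O((d/\alpha)\log(\kappa\Delta/\tau))$ rounds after the warm-up.*

Neither convexity nor uniqueness of the minimizer is assumed. With the other parameters fixed, the floor is $\exp(-\exp(m^2/\mathrm{polylog}\,m))$. The zCDP accounting used in [DN] cannot give such a bound.

**Proposition 1.** *Let $\tau\le c\Delta$. A $\rho$-zCDP protocol that reaches accuracy $\tau$ with probability $3/4$ on all admissible quadratic problems with $G=0$ has $nm^2\rho\ge cd\log(\Delta/\tau)$.*

We do not claim that (3) is optimal. Whether Lipschitz Hessians permit exact convergence remains open. Algorithm 2 is analyzed in exact arithmetic, and its local computation is not counted.

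## A DP Statements

Auxiliary notation is local to each proof. All our lower bounds use finitely many local datasets. Take the average of a client's message kernels over these datasets as a reference kernel. The chain rule then gives

$$P_{\mathcal D}(d\pi)=\prod_ip_i(\pi;\mathcal D_i)\,\nu(d\pi),\tag{4}$$

where $\nu$ does not depend on the data.

In Appendices A and D we assume the conditions of Theorem 2 and put $u=\lfloor\Lambda/(4\varepsilon)\rfloor\ge\Lambda/(8\varepsilon)$.

**Lemma 3** (Several clients). *Let $\mathcal D,\mathcal D'$ differ in at most $u$ records at each of $g$ clients. Then*

$$P_{\mathcal D}(E)\le e^{g\Lambda}P_{\mathcal D'}(E)+\delta',\qquad\delta'=2nu\delta^{3/4}.$$

*Only privacy between datasets that mix the records of $\mathcal D$ and $\mathcal D'$ is needed.*

*Proof.* Let $\mathcal D^i$ be $\mathcal D$ with only client $i$ changed, and let $B_i=\{p_i(\cdot;\mathcal D_i)>2e^{u\varepsilon}p_i(\cdot;\mathcal D_i')\}$. By (4), $e^{u\varepsilon}P_{\mathcal D^i}(B_i)\le P_{\mathcal D}(B_i)/2$. Group privacy gives $P_{\mathcal D}(B_i)\le2ue^{u\varepsilon}\delta\le2u\delta^{3/4}$. Outside $\bigcup_iB_i$, the density ratio is at most $(2e^{u\varepsilon})^g\le e^{g\Lambda}$. ∎

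If $Mu\le m$, then $\delta'M^{3/2}\le2nm^{3/2}\delta^{3/4}$. This is below any prescribed constant once $c$ in Theorem 2 is small enough.

The *fingerprinting prior* on $X\in\{0,1\}^{M\times N}$ has independent columns. Let $\xi=1/(800M)$. The bias $q_a$ of column $a$ is, with probability $1/3$ each, equal to $0$, equal to $1$, or drawn from the density $1/(Z\sqrt{q(1-q)})$ on $[\xi,1-\xi]$. Here $Z\le\pi$. Given $q_a$, the entries of the column are independent Bernoulli$(q_a)$.

**Lemma 4** (Fingerprinting). *Let $T(X)\in[0,1]^N$ be $(R,\delta')$-DP with respect to rows, where $R\ge1$ and $\delta'\le cM^{-3/2}$. If*

$$\frac1N\sum_a\big(\mathbb E[T_a\mid q_a=1]-\mathbb E[T_a\mid q_a=0]\big)\ge\frac1{200},\tag{5}$$

*then $N\le C_1M^2R$ for an absolute constant $C_1$.*

*Proof.* Let $U_{ja}=(X_{ja}-q_a)/\sqrt{q_a(1-q_a)}$, with $U_{ja}=0$ when $q_a\in\{0,1\}$. Put $S_j=\sum_aT_aU_{ja}$.

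The function $\phi_a(q)=\mathbb E[T_a\mid q_a=q]$ is a polynomial. Differentiating the Bernoulli likelihood gives

$$\mathbb E\Big[T_a\sum_jU_{ja}\,\Big|\,q_a=q\Big]=\sqrt{q(1-q)}\,\phi_a'(q).$$

Both $|\phi_a(\xi)-\phi_a(0)|$ and $|\phi_a(1-\xi)-\phi_a(1)|$ are at most $M\xi$. Hence

$$\sum_j\mathbb ES_j=\frac1{3Z}\sum_a\big(\phi_a(1-\xi)-\phi_a(\xi)\big)\ge\frac N{4000}.$$

Define $S_j'$ with the same scores $U_{ja}$, but run $T$ after resampling row $j$. Given the biases and this output, the summands of $S_j'$ are independent and centered. Each has variance at most one and size at most $\xi^{-1/2}$. Bernstein's inequality gives $\mathbb P(S_j'>\psi(t))\le e^{-t}$ for $\psi(t)=\sqrt{2Nt}+t/\sqrt\xi$.

By privacy, $\mathbb P(S_j>\psi(R+t))\le e^{-t}+\delta'$. Integrate this tail, using $S_j\le N/\sqrt\xi$ and the concavity of $\psi$:

$$\frac N{4000M}\le\max_j\mathbb ES_j\le\sqrt{2N(R+1)}+(R+1+\delta'N)\sqrt{800M}.$$

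The term containing $\delta'$ is at most half the left side, and the claim follows. ∎

## B Descent Lemma

Draw all the noise of Algorithm 1 in advance. For $Y\sim\mathcal N(0,I_d)$ we have $\mathbb P(\|Y\|>\sqrt d+\sqrt{2t})\le e^{-t}$. A union bound over at most $2nJK$ vectors gives an event $\mathcal E$ of probability at least $1-p$ on which:

- every noise vector has norm at most $\sqrt{\bar d}$ times its coordinate standard deviation;
- in every stage, every partial sum of the client-averaged noise has norm at most $\sigma\sqrt{2\bar d/n}\le\mu r/16$.

**Lemma 5** (Descent). *On $\mathcal E$, if a stage starts with $f(x)-f_*\le\mu r^2/2$, then it ends with $f(x)-f_*\le\mu r^2/8$.*

*Proof.* By (1), the starting point is within $r$ of $X_*$, so all record gradients there have norm at most $G+Lr$. Steps have length $h$. Thus clipping is inactive throughout the stage, and $v_i$ equals $\nabla f_i(x)$ plus the noise of this stage. It follows that $\|g-\nabla f(x)\|\le\mu r/8$.

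If the stopping test fires, then $\|\nabla f(x)\|\le\mu r/2$, and PL gives the claim. Otherwise each step lowers $f$ by at least

$$h\Big(\frac{3\mu r}8-\frac{\mu r}8\Big)-\frac{Lh^2}2=\frac{\mu r^2}{32\kappa}.$$

So $J$ steps lower it by at least $3\mu r^2/8$. ∎

## C Main Theorem

*Proof of Theorem 1.* Accuracy follows from Lemma 5 by induction.

**Privacy.** A client's messages are a post-processing of its vectors $v_i$. Clipping bounds the sensitivities by $2(G+Lr)/m$ and $2Lh/m$. Since $Jh\le13r/4$, one stage has zCDP cost at most

$$\frac{2(G+Lr)^2+2(JLh)^2}{m^2\sigma^2}\le\frac{576\,\bar d}{nm^2}\Big(26\kappa^2+\frac{4G^2}{\mu^2r^2}\Big).$$

The second term grows geometrically with the stage, so the total cost is

$$\rho\le\frac{576\,\bar d}{nm^2}\Big(26\kappa^2K+\frac{8G^2}{3\mu\tau}\Big).$$

By (2), $\rho\le\varepsilon^2/(8\Lambda)$. Lemma 1 then gives $(\varepsilon,\delta)$-DP.

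**Rounds.** Each round multiplies $\|v_i-g_i\|$ by at most $e^{-\alpha/2}$. On $\mathcal E$, a compression loop starts with a discrepancy of:

- at most $\mu r/16+Lh+\sigma\sqrt{\bar d/J}\le\mu r(1+\sqrt{n/J})$, if $s\ge1$;
- $O(\mu r\sqrt{nJ})$, if $s=0$ and $k\ge1$, because the old and new $v_i$ each contain at most this much noise and the query point has moved by at most $2h$;
- at most $G+Lr_0+\mu r_0\sqrt n$, if $s=k=0$.

The tolerance is $\mu r/16$. Summing the logarithms of these ratios, and using $\log(nJ)=O(\kappa\log(2+n/\kappa))$, gives the stated count. ∎

## D Lower Bounds

### D.1 Losses that encode digits

For $b\in\{\pm1\}^K$, define the depth-$k$ center $c_k(b)=\sum_{l\le k}b_l20^{-l}$, with $c_0=0$. Distinct depth-$k$ centers are at least $\frac{36}{19}20^{-k}$ apart.

Let $a_k=0.1$ for $k<K$, and let $a_K=0$. Define $\chi_k$ by $\chi_k(0)=0$ and

$$\chi_k'(s)=\min\{(s-a_k)_+,\,1,\,8-s\}\quad\text{on }[0,8].$$

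Extend it by $\chi_k(s)=\chi_k(16-s)$ on $[8,16]$, and by zero beyond. For a *vote* $v=\pm1$ at level $k$, put

$$\psi_{k,v}(x)=\sum_{c}20^{-2k}\chi_k\big(|20^k(x-c)-v|\big),$$

where $c$ ranges over the depth-$(k-1)$ centers. Put $\psi_{k,0}=0$ and $\psi_0(x)=\frac12(|x|-0.1)_+^2$. For $v\in\{-1,0,1\}^K$, let $\Psi_v=\psi_0+\sum_{k=1}^K\psi_{k,v_k}$.

**Lemma 6.** *Each $\Psi_v$ is nonnegative and 2-smooth. If $v_k\in\{0,b_k\}$ for all $k$, it vanishes at $x_*=c_K(b)$. For any weights $w_k\in[1/2,1]$, the function $F=\psi_0+\sum_kw_k\psi_{k,b_k}$ satisfies*

$$F'(x)(x-x_*)\ge(x-x_*)^2/20.\tag{6}$$

*Consequently $(x-x_*)^2/40\le F(x)\le(x-x_*)^2$ and $(F')^2\ge F/400$.*

*Proof.* The summands of $\psi_{k,v}$ are supported on the disjoint intervals of radius $17\cdot20^{-k}$ around the depth-$(k-1)$ centers. Call their union $I_k$. These sets decrease with $k$. Each level is 1-smooth, and $|\psi_{k,v}'|\le20^{-k}$.

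Every point of $I_{k+2}$ is within $0.1\cdot20^{-k}$ of a depth-$k$ center. There the argument of $\chi_k$ lies in $[0,0.1]$ or $[1.9,2.1]$, so level $k$ is locally affine. Likewise $\psi_0=0$ on $I_2$. Almost everywhere, at most two levels therefore have a nonzero second derivative. This proves 2-smoothness. Vanishing at $x_*$ follows from $|x_*-c_k(b)|\le20^{-k}/19$ and $x_*=c_K(b)$.

For (6), let $s_l=20^l|x-c_l(b)|$. Let $k$ be the first index in $\{0,\dots,K-1\}$ with $s_k>0.3$, or $k=K$ if there is none. For $1\le l\le k$ we have $s_l\le20s_{l-1}+1\le7$. So the derivative of every level $l\le k$ is zero or has the sign of $x-x_*$. The deeper levels contribute at most $20^{-k}/19$ in absolute value.

If $1\le k<K$, then $s_k\in(0.3,7]$, and

$$\mathrm{sign}(x-x_*)F'(x)\ge20^{-k}\Big(\frac{\min\{s_k-0.1,1\}}2-\frac1{19}\Big)\ge\frac{20^{-k}}{20}\Big(s_k+\frac1{19}\Big)\ge\frac{|x-x_*|}{20}.$$

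By concavity, the middle inequality only needs checking at $s_k=0.3$ and $s_k=7$.

If $k=0$, the left side is at least $s_0-0.1-1/19\ge(s_0+1/19)/20$. If $k=K$, it is at least $20^{-K}\min\{s_K,1\}/2\ge|x-x_*|/14$.

The last claims follow by integrating (6) and from 2-smoothness. ∎

### D.2 Proof of Theorem 2(a)

**The datasets.** Take $x^0=0$ and

$$K=\Big\lfloor\log_{400}\frac\Delta{16000\tau}\Big\rfloor,\qquad N=Kd,\qquad M=\Big\lceil\frac{2400m}{\kappa u}\Big\rceil.$$

Then $Mu\le2401m/\kappa\le m$. Form two groups, $A$ and $B$, of $\lfloor n/2\rfloor$ clients each. Each group has $M$ vote vectors in $\{-1,0,1\}^N$, and each of its clients holds $u$ copies of each vector. All remaining records have zero loss. The fraction of voting records is $\vartheta\ge1600/\kappa$.

A vote vector $v=(v^1,\dots,v^d)$ has loss

$$\ell(x;v)=\frac{L\beta^2}2\sum_{e=1}^d\Psi_{v^e}(x_e/\beta),\qquad\text{where }\ \vartheta L\beta^2d/2=\Delta.$$

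Draw $X$ from the fingerprinting prior. Independently, for each position $a\le N$, draw a uniform digit $b_a\in\{\pm1\}$ and a uniform group $\omega_a\in\{A,B\}$. At position $a$, vector $j$ of group $\omega_a$ votes $b_aX_{ja}$. All vectors of the other group vote $b_a$.

Then $f(x)=\frac\Delta d\sum_eF_e(x_e/\beta)$, with each $F_e$ as in Lemma 6. Every record is $L$-smooth and is minimized at the unique minimizer of $f$. The PL constant is at least $\vartheta L/1600\ge\mu$, and $f(0)\le\Delta$. So the dataset is admissible with $G=0$. The same holds for any mixture of records from datasets with the same $(b,\omega)$.

By Lemma 3, $(\Pi,b,\omega)$ is $(n\Lambda,\delta')$-DP with respect to the rows of $X$.

**Decoding.** Given the output $\hat x$, round each $\hat x_e/\beta$ to the nearest depth-$K$ center. An incorrect coordinate has $F_e\ge400^{-K}/160$. If $f(\hat x)\le\tau$, at most a $1/100$ fraction of the digits is therefore wrong.

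The success guarantee holds on every dataset, and $\mathbb P(q_a=1)=1/3$. Hence

$$\frac1N\sum_a\mathbb P(\hat b_a\ne b_a\mid q_a=1)\le\frac14+\frac3{100}<0.3.\tag{7}$$

**Cut and paste.** Fix $a$ and condition on $(b_{a'},\omega_{a'})_{a'\ne a}$. For $s,t\in\{-,0,+\}$, let $P_{st}$ be the transcript law when all vectors of $A$ vote $s$ and all vectors of $B$ vote $t$ at position $a$. The other columns of $X$ remain random.

These columns are independent, and each affects only one group. By (4), $P_{st}$ has a density of the form $\alpha_s(\pi)\beta_t(\pi)$. The Hellinger distance $\mathsf h(P,Q)=(1-\int\sqrt{dP\,dQ})^{1/2}$ therefore satisfies

$$\mathsf h(P_{ss},P_{00})=\mathsf h(P_{s0},P_{0s}).$$

No privacy or accuracy is required of $P_{00}$. The triangle inequality gives

$$\mathsf h(P_{++},P_{--})\le\sum_{s=\pm}\big(\mathsf h(P_{s0},P_{ss})+\mathsf h(P_{0s},P_{ss})\big).$$

Using $\mathsf h^2\le\mathrm{TV}\le\sqrt2\,\mathsf h$ and Cauchy–Schwarz,

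$$\frac14\sum_{s=\pm}\big(\mathrm{TV}(P_{s0},P_{ss})+\mathrm{TV}(P_{0s},P_{ss})\big)\ge\frac{\mathrm{TV}(P_{++},P_{--})^2}{32}.\tag{8}$$

Let $T_a(\Pi,b,\omega)\in\{0,1\}$ be the optimal test of $q_a=1$ against $q_a=0$, given $(b,\omega)$. Averaged over $b_a$ and $\omega_a$, its advantage is the left side of (8).

By (7), the mean of $\mathrm{TV}(P_{++},P_{--})$ over $a$ and the conditioning is at least $0.4$. Jensen's inequality now gives (5). Lemma 4 yields

$$Kd\le C_1M^2n\Lambda\le\frac{Cnm^2\varepsilon^2}{\kappa^2\Lambda}.$$

Finally, $K\ge c\log(\Delta/\tau)$. ∎

### D.3 Proof of Theorem 2(b)

For a small absolute constant $c_2<1/C_1$, set

$$g=\min\{n,\lfloor c_2d/\Lambda\rfloor\},\qquad M=\big\lfloor\sqrt{c_2d/(g\Lambda)}\big\rfloor.$$

Then $c_2d/4\le gM^2\Lambda\le c_2d$. Also $Mu\le m$. Indeed, $M=1$ if $g<n$, and for $g=n$ the inequality follows from part (a) when $c_2$ is small.

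Form $t=\lfloor n/g\rfloor$ blocks of $g$ clients. Give block $e$ an independent matrix $X^e\in\{0,1\}^{M\times d}$ from the fingerprinting prior. For some $G'\le G$, each of its clients holds $u$ copies of each vector $G'(X^e_j-\frac12\mathbf 1)/\sqrt d$. All other records are $z=0$.

Use $\ell(x;z)=\frac\mu2\|x\|^2-\langle z,x\rangle$ and $x^0=0$. If $\bar z$ is the mean record, then

$$f(\hat x)-f_*=W/(2\mu),\qquad W=\|\mu\hat x-\bar z\|^2.$$

The dataset is admissible whenever $\|\bar z\|^2\le2\mu\Delta$.

Write $\bar z=\sum_eY_e$, where $Y_e=\varrho(\bar X^e-\frac12\mathbf 1)/\sqrt d$, $\bar X^e$ is the mean row, and $\varrho=G'gMu/(nm)$. Put $V=t\varrho^2$.

The estimator $T=\mathbb E[\bar X^e\mid\Pi]$ is $(g\Lambda,\delta')$-DP in $X^e$ by Lemma 3. If its mean squared error per coordinate were at most $1/48$, the left side of (5) would be at least $1-2\sqrt{3/48}=1/2$. This would contradict Lemma 4.

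Thus $v=\sum_e\mathrm{tr}\,\mathrm{Cov}(Y_e\mid\Pi)$ has mean at least $V/48$. Since $v\le V/4$, we have $v\ge V/96$ with probability at least $1/24$.

By (4), the $Y_e$ are independent given $\Pi$. When $v\ge V/96$, their centered sum has fourth moment at most $3v^2+\varrho^2v\le99v^2$. Hence $\mathbb E[W^2\mid\Pi]\le800\,\mathbb E[W\mid\Pi]^2$. The Paley–Zygmund inequality gives

$$\mathbb P(W\ge V/192)\ge\frac1{24\cdot3200}>10^{-5}.$$

Suppose some $G'\le G$ gives $V=400\mu\tau$. Then the error exceeds $\tau$ with probability above $10^{-5}$. However, $\mathbb E\|\bar z\|^2\le V/4$, so the dataset is inadmissible with probability at most $50\tau/\Delta$. For small $c$, this contradicts $p\le10^{-6}$.

Taking $G'=G$, we conclude that

$$400\mu\tau>V\ge\frac{gM^2u^2G^2}{2nm^2}\ge\frac{c\,d\Lambda G^2}{nm^2\varepsilon^2}.\qquad∎$$

### D.4 Proof of Proposition 1

This is the packing argument of Bun & Steinke (2016). The ball of radius $r_0$ around $x^0$ contains at least $(\Delta/(4\tau))^{d/2}$ points at mutual distance above $2\sqrt{2\tau/\mu}$. For each such point $z$, give every record the loss $\frac\mu2\|x-z\|^2$. A $\tau$-accurate output identifies $z$.

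By (4), the KL divergence between two of these transcript laws is a sum of $n$ divergences, each for a change at one client. Each is at most $m^2\rho$ by Lemma 1. Fano's inequality gives $nm^2\rho+\log2\ge\frac{3d}8\log\frac\Delta{4\tau}$. ∎

## E Descent Lemma for Algorithm 2

**Lemma 7** (Approximate span). *`Span` is well defined and $(2\varepsilon_0,\delta_0)$-DP. For every $k\le\bar k$:*

*(i) if $\sum_j\|A_jy\|^2\le\lambda\|y\|^2$, then $\|P_ky\|\le\sqrt2\,\zeta\|y\|$;*

*(ii) all but at most $2kD$ indices $j$ satisfy $\|A_j(I-P_k)\|\le\zeta$.*

*Proof.* **Existence.** The map $\Phi_k$ is continuous, bounded and monotone in the semidefinite order. Its iterates from $(\lambda/k)I$ increase to a fixed point $\Sigma_k$. By induction on these iterates,

$$\Phi_k(\Sigma)\preceq\Sigma\quad\Longrightarrow\quad\Sigma_k\preceq\Sigma.\tag{9}$$

In particular $\Sigma_{k+1}\preceq\Sigma_k$. Since $\theta_k$ increases, $\nu_k$ is nonincreasing.

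**Interleaving.** Let primes refer to an adjacent input. Every $Q\succeq0$ satisfies $Q\preceq\mathrm{tr}(\Sigma^{-1}Q)\Sigma$. Hence each record's term in $k\Phi_k(\Sigma)$ lies between $0$ and $\Sigma$, and

$$(k+1)\Phi_{k+1}'(\Sigma_k)\preceq k\Phi_k(\Sigma_k)+\Sigma_k=(k+1)\Sigma_k.$$

By (9) and symmetry,

$$\Sigma_{k+1}\preceq\Sigma_k'\preceq\Sigma_{k-1},\qquad\nu_{k+1}\le\nu_k'\le\nu_{k-1}.$$

Thus $q$ has sensitivity one, and the choice of $k$ is $\varepsilon_0$-DP.

The $D+1$ candidate intervals $[k-2w,k+2w]$ have disjoint interiors, and $\nu$ drops at most $D$ times. So some candidate has score $2w$. The chosen candidate has score below $w$ with probability at most $(D+1)e^{-\varepsilon_0w/2}\le\delta_0$.

**Stability.** Suppose $q(k)\ge w$. Let $\Sigma$ be $\Sigma_k$ or $\Sigma_k'$, and let $P$ be its projector. Then $\Sigma_{k+w}\preceq\Sigma\preceq\Sigma_{k-w}$ and $\nu_{k+w}=\nu_{k-w}$. It follows that $P$ has rank $\nu_{k-w}$, and that the corresponding eigenvalues of $\Sigma$ exceed $\theta_{k+w}$.

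For a unit vector $y\in\ker P_{k-w}$,

$$\theta_{k+w}\|Py\|^2\le y^\top\Sigma y\le\theta_{k-w}=\zeta^2\theta_{k+w}.$$

For projectors of equal rank, this gives $\|P-P_{k-w}\|\le\zeta$. Therefore $\|P_k-P_k'\|\le2\zeta$, and their entrywise $\ell_1$ distance is at most $2\zeta D^2$.

For these $k$, the joint densities of $k$ and the output on the two inputs differ by a factor of at most $e^{2\varepsilon_0}$. The remaining $k$ have probability at most $\delta_0$. This proves privacy.

**Accuracy.** For (i), note that $\theta_1\|P_ky\|^2\le y^\top\Sigma_ky\le2\lambda\|y\|^2$ and $\lambda=\zeta^2\theta_1$.

For (ii), put $t_j=\mathrm{tr}(\Sigma_k^{-1}Q_j)$. Multiplying the fixed-point equation by $\Sigma_k^{-1}$ and taking traces gives $\sum_jt_j/(1+t_j)\le kD$. So at most $2kD$ indices have $t_j>1$. The others satisfy $Q_j\preceq\Sigma_k$, and hence $\|A_j(I-P_k)\|^2\le\theta_k\le\zeta^2$. ∎

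**Lemma 8** (Superlinear descent). *Consider an admissible dataset with $G=0$ and $H$-Lipschitz Hessians, and let $m\ge4\kappa\bar kD$. Suppose $\mathrm{dist}(x,X_*)\le r$, $\zeta<1$, and each $\widetilde P_i$ is within $E\zeta$ of the projector $P^{(i)}$ chosen by client $i$. Then the next point $x^+$ satisfies $\mathrm{dist}(x^+,X_*)\le B\zeta r$.*

*Proof.* All record gradients at $x$ have norm at most $Lr$, so no $A_{ij}$ is replaced by zero. For $\|u\|\le1$, write $\hat u=(u,1)$. Taylor's theorem gives

$$\Big\|\frac{\nabla\ell(x+ru;z_{ij})}{2Lr}-A_{ij}\hat u\Big\|\le\frac{Hr}{4L}=\frac14\sqrt{\frac\lambda m}\le\frac\zeta4.\tag{10}$$

Choose $u_*$ in the unit ball with $x+ru_*\in X_*$. All record gradients vanish there. By (10) and Lemma 7(i), $\|P^{(i)}\hat u_*\|\le2\zeta$ for all $i$. The server's minimizer $u$ therefore satisfies $\|P^{(i)}\hat u\|\le(2+3E)\zeta$ for all $i$.

By Lemma 7(ii) and (10), all but a $1/(2\kappa)$ fraction of the records have gradient norm at most $2Lr(4+3E)\zeta$ at $x^+$. Every other record has gradient norm at most $L\,\mathrm{dist}(x^+,X_*)$. By (1),

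$$\mu\,\mathrm{dist}(x^+,X_*)\le\|\nabla f(x^+)\|\le2Lr(4+3E)\zeta+\frac\mu2\,\mathrm{dist}(x^+,X_*).$$

Rearranging gives the claim. ∎

*Proof of Theorem 3.* **Number of steps.** The sequences of $r$ and $\zeta$ are deterministic. Initially $\zeta\le B^{-2}\le1/(e\kappa)$, and each step replaces $\zeta$ by $\zeta^{1+1/(4D+8)}$.

Since $(1+\frac1{4D+8})^{S-1}\ge\log(\Delta/\tau)$, step number $S$ would use $\zeta\le\tau/(\kappa\Delta)$. After that step, $Lr^2/2\le\kappa\Delta\zeta\le\tau$. So there are at most $S$ steps.

**Parameters.** Condition (3) implies that the logarithms of $\kappa,d,1/\varepsilon,S,B$ and $K_0$ are all $O(\mathcal L)$. Consequently,

$$w=O\big(\sqrt S\,\mathcal L^{3/2}/\varepsilon\big),\qquad K_0=O\big(d\mathcal L+\log(2+Hr_0/L)\big),\qquad\bar d=O(d\mathcal L).$$

For large $C$, (3) therefore gives $m\ge4\kappa\bar kD$. It also gives condition (2) for the warm-up, with budget $(\varepsilon/2,\delta/2)$.

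**Privacy.** By Lemmas 7 and 2, the calls to `Span` made by any one client are jointly $(\varepsilon/2,\delta/2)$-DP. Compression is post-processing. Adding the warm-up gives $(\varepsilon,\delta)$-DP.

**Accuracy.** With probability at least $1-p/2$, the warm-up ends within $r_{K_0}$ of $X_*$.

With probability at least $1-p/2$, all Laplace variables, at most $nSD^2$ in number, are bounded by their scale times $\log(2nSD^2/p)$. Together with the transmission error, this gives $\|\widetilde P_i-P^{(i)}\|\le E\zeta$ at every step.

Since $B\zeta\le\sqrt\zeta$, Lemma 8 preserves the invariant $\mathrm{dist}(x,X_*)\le r$. At termination, $f(x)-f_*\le Lr^2/2\le\tau$.

**Rounds.** On the same event, the transmitted matrices have norm at most two. Since $\zeta\le1/D$, a step costs $O((d/\alpha)\log(1/\zeta))$ rounds.

Each $\log(1/\zeta)$ is twice the decrease of $\log r$. The sum over all steps but the last therefore telescopes to at most $\log(\kappa\Delta/\tau)$. For the last step, $H\ge L/r_0$ gives $\log(1/\zeta)\le\log(r_0/r)\le\log(\kappa\Delta/\tau)$. ∎
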